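# Integrating the less-than Green's function without an energy grid: an extension of FIND and a conditional lower bound (with technical appendix)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FIND algorithm computes selected entries of the Green's functions of an $N_x\times N_y$ device, $N_x\le N_y$, in $O(N_x^2N_y)$ operations per energy. Charge and current are integrals over energy, and under bias each sharp resonance requires further sweeps. We remove the energy grid. We consider a Hermitian five-point Hamiltonian with a broadening $\eta>0$, diagonal elastic scattering terms, and two semi-infinite leads with scalar hopping. Let $k$ be the number of levels near the range of integration plus the number of scattering probes. A randomized algorithm computes the integrated charge and current densities to absolute error $\varepsilon$ in $\tilde O(N_x^2(N_y+k))$ expected bit operations. The dependence on $1/\varepsilon$, $1/\eta$ and the inverse temperature is polylogarithmic. Up to logarithms, the whole integral therefore never costs more than one recursive Green's function sweep at a single energy. Conversely, the problem on an $N\times N$ mesh is at least as hard as counting the 4-cliques of a graph with $\Omega(N)$ vertices. Under the combinatorial 4-clique conjecture, our worst-case exponent 4 is optimal for methods without fast matrix multiplication.

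## Main Notations

| Symbol | Meaning |
|---|---|
| $\rho$ | the energy integral of $G^<$, Eq. (1) |
| $\omega$ | an exponent in $(2,3]$ at which matrices can be multiplied stably; classically $\omega=3$ |
| $\kappa$, $\varepsilon$ | a bound $\kappa\ge2$ on the data, and the absolute error $\varepsilon<1$ |
| $\tilde O$ | hides a fixed power of $\ell=\log(n\kappa/\varepsilon)$, where $n$ is the matrix order |
| $C$, $B_C$, $J_C$ | a cluster, its boundary set, and the columns of the identity on $C$ indexed by $B_C$ |
| $b_C$, $b$, $h$ | the front size of $C$, the largest front size, and the height of the tree |
| $W$, $\mathcal W_C$ | an energy window, and the set of windows of $C$ |
| $P$, $Q$, $R$ | matrices with orthonormal columns, $Q=PR$ |

Norms without a subscript are spectral norms.

## 1. Introduction

The non-equilibrium Green's function (NEGF) formalism describes a device at each energy $E$ by a sparse matrix $A(E)$ and a source term $\Sigma(E)$. These define

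$$G^r=A^{-1},\qquad G^<=G^r\,\Sigma\,[G^r]^\dagger,\qquad \rho=\frac1{2\pi}\int_{E_0}^{E_1}G^<(E)\,dE. \tag{1}$$

The diagonal of $\rho$ is the charge density, and its entries at neighboring nodes give the current density.

Li and Darve [1] extended FIND [2] to $G^<$ at a fixed energy. They point out that the repetition over energies and over Schrödinger–Poisson iterations is what makes a simulation expensive. At equilibrium the integral can be moved into the complex plane, where a few energies suffice [8, 9]. Under bias, $G^<$ has poles on both sides of the real axis, and the integral is done by quadrature along that axis [8, 10]. Resolving $k$ narrow resonances one at a time then takes at least $k$ sweeps, or $N_x^2\cdot N_yk$ operations, and $k$ can be of order $N_xN_y$. We replace the product $N_yk$ by the sum $N_y+k$.

We use the following model. The device has $N_y$ layers of $N_x\le N_y$ nodes and a Hermitian block tridiagonal Hamiltonian $H$. Lead $\alpha=1,2$ acts on the first or last layer through

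$$\Sigma^r_\alpha(E)=T_\alpha\,g_\alpha(E-H_\alpha)\,T_\alpha^\dagger .$$

Here $H_\alpha$ is Hermitian, $t_\alpha>0$ is the hopping along the lead, and $g_\alpha(x)$ is the root of $t_\alpha^2g^2-(x+i\eta)g+1=0$ with negative imaginary part. Any node $j$ may carry a scattering probe with rate $\gamma_j>0$ and a given chemical potential $\nu_j$; otherwise $\gamma_j=0$. With $f(x)=1/(1+e^{\beta x})$ and a constant diagonal matrix $\Sigma_0$,

$$\begin{aligned}A&=(E+i\eta)I-H-\Sigma_1^r-\Sigma_2^r+\tfrac i2\operatorname{diag}(\gamma_j),\\ \Sigma&=\Sigma_0+\sum_\alpha f(E-\mu_\alpha)\,i(\Sigma^r_\alpha-\Sigma^{r\dagger}_\alpha)+\operatorname{diag}\big(\gamma_jf(E-\nu_j)\big).\end{aligned}\tag{2}$$

Put $w=E_1-E_0$. The number $\kappa$ bounds the norms of $H,H_\alpha,T_\alpha,\Sigma_0$, the absolute values of all scalar parameters, and $1/\eta$, $1/t_\alpha$, $1/w$.

**Theorem 1.** *In model (2), let $k$ be the number of eigenvalues of $H$ within $2w$ of the midpoint of $[E_0,E_1]$, plus the number of probes. A randomized algorithm computes to within $\varepsilon$ every $\rho_{ij}$ with $i=j$ or $H_{ij}\neq0$. Its expected number of bit operations is*

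*(a) $\tilde O\big(N_x^{\omega-1}(N_y+k)\big)$ if $H$ has the five-point pattern;*

*(b) $\tilde O(N_x^\omega N_y)$ for any block tridiagonal $H$.*

**Theorem 2.** *Counting the 4-cliques of a graph with $N$ vertices reduces, in $\tilde O(N^2)$ bit operations, to computing the diagonal of $\rho$ for two instances of (2) on an $O(N)\times O(N)$ mesh. In these instances $H=-\Delta+V$ is the standard five-point Laplacian plus a real potential, there are no leads or probes, $\Sigma_0$ has entries 0 and 1, and $\kappa,1/\varepsilon\le N^{O(1)}$.*

These results have three consequences.

- If $k=O(N_y)$, the integral costs polylogarithmically many FIND sweeps. For every $k$ it costs, up to logarithms, at most one sweep of the recursive Green's function (RGF) method [3].
- On an $N\times N$ mesh the worst-case cost is $\tilde O(N^{\omega+1})$, against $N^{\omega+2}$ for one sweep per resonance. One may take $\omega=2.372$ [20, 21], and the recent preprint [22] allows any $\omega>9/4$.
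- It is conjectured that 4-cliques require time $N^{4-o(1)}$ for combinatorial algorithms, an informal class that excludes fast matrix multiplication [24]. Under this conjecture our exponent for $\omega=3$ is optimal. The fastest algebraic method we know of [23] still takes at least $N^3$ operations, so a reduction of every biased integral to a few FIND sweeps would improve it substantially.

We now comment on related techniques. RGF, FIND, SelInv [5] and their recent parallel successors [6, 7] treat each energy separately. The contact block reduction method [11] shares an eigendecomposition among energies but keeps the quadrature.

For constant self-energies, the integral over the real line solves a Lyapunov equation, which dense methods handle in $\tilde O(n^\omega)$ operations. Kressner, Massei and Robol [12] solve such equations by divide and conquer, and we use the same splitting into a block diagonal part and an update. Their rank estimates require well separated numerical ranges, whereas here these ranges run side by side at a distance that can be as small as $2\eta$. De Sa et al. [13] multiply a vector by the solution of a Sylvester equation with quasiseparable coefficients and a low-rank right-hand side. Their method is nearly linear in exact arithmetic for fixed ranks, but it does not give the diagonal or control rounding.

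Our algorithm combines projection on substructures [14], Gramians restricted to a frequency band [15], and the opposite refinement of two trees used in butterfly algorithms [16]. The main new ingredient is Lemma 2, which bounds the number of energy windows without any information about the poles. Its use of rational filters to bound ranks is in the spirit of [17].

## 2. Previous work

### 2.1 Brief description and cost of the FIND algorithm

The *mesh* is a graph on the matrix indices that contains all off-diagonal nonzero positions. Nested dissection [4] splits it recursively into a binary tree of clusters. The boundary set $B_C$ consists of the nodes of $C$ with a neighbor outside $C$. If $C$ has children $C_1,C_2$, then $B_C\subseteq B_{C_1}\cup B_{C_2}$.

Define $b_C=|C|$ for a leaf and $b_C=|B_{C_1}|+|B_{C_2}|$ otherwise. Put $b=\max b_C$. FIND makes an upward and a downward pass through the tree, at total cost $O(\sum_Cb_C^\omega)$.

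For a five-point mesh, one always bisects the longer side. There are $O(N_y/N_x)$ clusters of full width, each with $b_C=O(N_x)$. For each dyadic $a\le N_x$ there are $O(N_xN_y/a^2)$ clusters with sides of order $a$. Hence

$$\sum_Cb_C^\omega=O(N_x^{\omega-1}N_y).\tag{3}$$

### 2.2 Dense matrix computations

Products, inverses and QR factorizations of order $m$ can be computed to error $u$ in $O(m^\omega)$ operations. The precision needed is polylogarithmic in $m$, $1/u$, and the norms and condition numbers involved [19].

We also use Theorem 1.6 of Banks et al. [18]. Given $Z$ of order $m$ with $\|Z\|\le1$, their algorithm returns, with probability $1-O(1/m)$, an invertible $V$ and a diagonal $\Lambda$ such that

$$\|Z-V\Lambda V^{-1}\|\le u,\qquad \|V\|\,\|V^{-1}\|\le32m^{2.5}/u .$$

It takes $O(m^\omega\log^2(m/u))$ operations on numbers of $O(\log^4(m/u)\log m)$ bits.

**Lemma 1.** *For matrices of order $m$ and norm at most $\kappa$, each of the following takes $m^\omega\operatorname{polylog}(m\kappa/u)$ expected bit operations.*

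*(a) Computing $\int_W(ES-K)^{-1}dE$ to error $u$, if $\|(ES-K)^{-1}\|\le\kappa$ on the interval $W\subseteq[0,1]$.*

*(b) For Hermitian $Z$, computing a real diagonal $\Lambda$ and, to error $u$, a unitary $U$ with $\|Z-U\Lambda U^\dagger\|\le u$.*

Appendix A gives the proof.

## 3. Extension of FIND to energy integrals

We first treat a general linear pencil.

**Theorem 3.** *Let $M(E)=ES-K$ have order $n$, and let a cluster tree of height $h=O(\log n)$ be given for its mesh. Suppose that $\kappa$ bounds $\|S\|,\|K\|,|E_0|,|E_1|$, and $\|M(E)^{-1}\|$ on $[E_0,E_1]$. Let $k$ be the number of singular values of $M(\frac{E_0+E_1}2)$ smaller than $(E_1-E_0)\|S\|$. Then the entries of $\int_{E_0}^{E_1}M(E)^{-1}dE$ on the diagonal and on the mesh edges can be computed to within $\varepsilon$ in*

$$\tilde O\Big(\sum_Cb_C^\omega+k\,b^{\omega-1}\Big)$$

*expected bit operations. The algorithm does not need to know $k$.*

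The idea is as follows. Over a window of energies, the waves entering a cluster through its boundary lie close to a subspace. We project the pencil on this subspace and keep $E$ as a variable. When clusters merge, a window is bisected if its subspace has become too large. The projected pencils are integrated by Lemma 1, and a downward pass returns the results to the nodes.

### 3.1 A form of the pencil that needs no pivoting

Map $[E_0,E_1]$ to $[0,1]$ and divide the pencil by $2\kappa^2$. This changes $\kappa$ and $\varepsilon$ by powers of $\kappa$ and leaves $k$ unchanged. Then replace $M$ by

$$\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix}+i\delta I,\qquad \delta=\frac{\varepsilon}{2\kappa^2}.$$

For real $E$ the first summand is Hermitian, and the lower left block of its inverse is $M^{-1}$. The shift changes the inverse by at most $\delta\kappa^2=\varepsilon/2$. We keep both copies of a node in the same clusters and join all copies of equal or neighboring nodes. This doubles $n$, $k$ and each $b_C$.

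After renaming these parameters, it suffices to integrate over $[0,1]$ the inverse of

$$\mathcal A(E)=(E-\tfrac12)\mathcal S+\mathcal K+i\delta I .$$

Here $\mathcal S,\mathcal K$ are Hermitian of norm at most 1, $\delta\le1/2$, and $\mathcal K$ has $k$ eigenvalues in $(-s,s)$, where $s=\|\mathcal S\|$.

**Property 1 (stability of projections).** *Let $X$ be a principal submatrix of $\mathcal A(E)$, a direct sum of two such matrices, or the adjoint of either. If $P$ has orthonormal columns, then $\|(P^\dagger XP)^{-1}\|\le1/\delta$. For any $J$, in both the spectral and the Frobenius norm,*

$$\|X^{-1}J-P(P^\dagger XP)^{-1}P^\dagger J\|\le\frac3\delta\,\|(I-PP^\dagger)X^{-1}J\|.$$

*Proof.* The matrix $P^\dagger XP$ is Hermitian plus $\pm i\delta I$, which gives the first claim. The second is Céa's argument. The matrix $\Pi=P(P^\dagger XP)^{-1}P^\dagger X$ satisfies $\Pi P=P$, so the difference equals $(I-\Pi)(I-PP^\dagger)X^{-1}J$. Since $\|X\|\le2$, we have $\|I-\Pi\|\le3/\delta$. ∎

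### 3.2 Ranks on energy windows

Let $F(E)$ be a matrix function with $p$ columns, and let $W\subseteq[0,1]$ be an interval. Put $\|F\|_W^2=\int_W\|F\|_{\rm F}^2\,dE$. Let $\operatorname{rk}(F,W,\tau)$ be the number of eigenvalues of the Gramian $\int_WFF^\dagger dE$ that exceed $\tau^2$.

This is also the number of singular values above $\tau$ of the map $x\mapsto\int_WFx\,dE$ on $L^2(W;\mathbb C^p)$. The norm of that map is at most $\|F\|_W$, and at most $|W|^{1/2}\sup\|F\|$. By Weyl's inequality,

$$\operatorname{rk}(F',W,\tau+\tau')\le\operatorname{rk}(F,W,\tau)\quad\text{if }\ \|F-F'\|_W\le\tau'\ \text{ or }\ \sup\|F-F'\|\le\tau'.\tag{4}$$

The next lemma shows that different windows share the available states.

**Lemma 2.** *Let $F(E)=UM(E)^{-1}V$, where $M(E)=ES-K$ has order $m$ and is invertible on $[0,1]$, and $V$ has $p$ columns. Let $q\ge2$ be even, with $2^q\ge8\sup_{[0,1]}\|F\|/\tau$. For every family $\mathcal F$ of dyadic subintervals of $[0,1]$ of equal length,*

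$$\sum_{W\in\mathcal F}\operatorname{rk}(F,W,\tau)\le2m+pq|\mathcal F|.$$

*Proof.* Split $\mathcal F$ into the intervals at even and at odd positions. It suffices to prove the bound $m+pq|\mathcal F|$ for each part. So assume that the intervals have length $2a$ and that their centers $c_W$ differ by multiples of $4a$. Define

$$\phi_W(E)=\frac1{1+\big((E-c_W)/a'\big)^q}.$$

Choose $a'\in[a,3a/2]$ so that no pole of any $\phi_W$ is a zero of $\det M$. This excludes finitely many values.

We have $\phi_W\ge1/2$ on $W$. On an interval whose center is at distance $4ja$ from $c_W$, we have $\phi_W\le(2j)^{-q}$. Thus on any one interval the filters of the other intervals sum to at most $4\cdot2^{-q}$.

Let $\Omega$ be the union of the intervals. Define two maps on $L^2(\Omega;\mathbb C^p)$, each with one output block per interval:

$$(\mathcal Tx)_W=\int_\Omega\phi_WFx\,dE,\qquad(\mathcal T_0x)_W=\int_W\phi_WFx\,dE .$$

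The map $\mathcal T_0$ is a direct sum, and $\int_W\phi_W^2FF^\dagger\succeq\frac14\int_WFF^\dagger$. It therefore has at least $\sum_W\operatorname{rk}(F,W,\tau)$ singular values above $\tau/2$. Also $\|\mathcal T-\mathcal T_0\|\le4\cdot2^{-q}\sup\|F\|\le\tau/2$. Hence $\operatorname{rank}\mathcal T\ge\sum_W\operatorname{rk}(F,W,\tau)$.

Each $\phi_W$ is a linear combination of $q$ functions $1/(E-z)$ with $z$ nonreal, and

$$\frac{M(E)^{-1}}{E-z}=\frac{M(z)^{-1}}{E-z}-M(z)^{-1}S\,M(E)^{-1}.$$

So $\mathcal Tx$ is a linear function of the single vector $\int_\Omega M^{-1}Vx\,dE\in\mathbb C^m$ and the $q|\mathcal F|$ vectors $\int_\Omega x/(E-z)\,dE\in\mathbb C^p$. Therefore $\operatorname{rank}\mathcal T\le m+pq|\mathcal F|$. ∎

We now fix the tolerances:

$$\theta=\frac{300n^2}{\delta^3},\qquad\tau_C=\frac{\varepsilon}{2n}\,\theta^{-\operatorname{depth}(C)},\qquad\tau_*=\frac{\varepsilon}{2n}\,\theta^{-h}.$$

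Let $q$ be the least even integer with $2^q\ge100\,\delta^{-3}\tau_*^{-2}$, and put $r=26q^2b$. Then $q=O(\ell^2)$ and $r=\tilde O(b)$.

The response of a cluster to sources on its boundary is

$$F_C=\big[\,G_CJ_C,\ \ G_C^\dagger J_C\,\big],\qquad G_C=\mathcal A(C,C)^{-1}.$$

Let $k_C'$ be the number of eigenvalues of $\mathcal K(C,C)$ in $(-s,s)$, and put $k_C=\max(0,k_C'-|B_C|)$.

**Property 2.** *For pairwise disjoint clusters, $\sum k_C\le k$. In particular, the sum over all non-leaf clusters is at most $hk$.*

*Proof.* In the span of the $k'_C$ eigenvectors, those vanishing on $B_C$ form a space of dimension at least $k_C$. For a nonzero $x$ in this space, $\mathcal Kx$ is supported in $C$ and $\|\mathcal Kx\|<s\|x\|$. The supports are disjoint, so the inequality holds on the direct sum of these spaces. That sum has dimension at most $k$. ∎

**Lemma 3.** *For every cluster $C$, every $\tau\ge\tau_*$, and every nonempty family $\mathcal F$ of dyadic intervals of equal length,*

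$$\sum_{W\in\mathcal F}\operatorname{rk}(F_C,W,\tau)\le q\big(8k_C+18|B_C|\,|\mathcal F|\big).$$

*Moreover, $\operatorname{rk}(F_C,W,\tau)=0$ if $|W|\le2^{-q}$.*

*Proof.* Move the $k'_C$ eigenvalues of $\mathcal K(C,C)$ in $(-s,s)$ to $s$. This gives $\mathcal K(C,C)=\mathcal K'+U\Theta U^\dagger$, where $U$ has $k_C'$ orthonormal columns and $\|\Theta\|\le2$. Put $Z=(\mathcal K'+i\delta I)^{-1}$. Then $\|Z\|\le1/\delta$ and $\|Z\mathcal S(C,C)\|\le1$, so

$$G_CJ_C=\sum_{j\ge0}(\tfrac12-E)^j\big(Z\mathcal S(C,C)\big)^jZ\,\big(J_C-U\Theta U^\dagger G_CJ_C\big).$$

The terms with $j\ge q$ have total norm at most $6\cdot2^{-q}\delta^{-2}$. The other terms have their columns in the span of the matrices $(Z\mathcal S(C,C))^jZ\,[J_C,U]$, $j<q$. This span does not depend on $E$.

Do the same for $G_C^\dagger J_C$, and project $\mathcal A(C,C)$ on the sum of the two spans. That sum has dimension at most $2q(k'_C+|B_C|)$. By Property 1, the projected response $\tilde F$ satisfies

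$$\sup\|F_C-\tilde F\|\le36\cdot2^{-q}\delta^{-3}\le\tau/2,\qquad\sup\|\tilde F\|\le2/\delta.$$

Using the direct sum of the projected pencil and its adjoint, we can write $\tilde F$ as in Lemma 2, with $m\le4q(k_C+2|B_C|)$ and $p=2|B_C|$. Apply that lemma with tolerance $\tau/2$, and then (4).

The last claim follows from $2^{-q/2}\cdot2/\delta\le\tau_*$. ∎

### 3.3 The algorithm and pseudo-codes

Each cluster receives a partition $\mathcal W_C$ of $[0,1]$ into dyadic windows. Each window carries matrices $P_{C,W}$ and $Q_{C,W}=P_{C,W}R_{C,W}$. A leaf has the single window $[0,1]$, with $P=Q=R=I$.

Let $C$ have children $C_1,C_2$, and write

$$\mathcal A(C,C)=D+J\,\Xi\,J^\dagger,\qquad D=\mathcal A(C_1,C_1)\oplus\mathcal A(C_2,C_2),\qquad J=J_{C_1}\oplus J_{C_2}.$$

The coupling $\Xi(E)$ is Hermitian of norm at most 2. For an interval $W$ contained in windows $W_1\in\mathcal W_{C_1}$ and $W_2\in\mathcal W_{C_2}$, put $P=Q_{C_1,W_1}\oplus Q_{C_2,W_2}$ and

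$$\begin{gathered}\hat D=P^\dagger DP,\qquad\hat{\mathcal A}=\hat D+(P^\dagger J)\,\Xi\,(P^\dagger J)^\dagger,\\ \hat J=P^\dagger J_C,\qquad\hat F=[\hat{\mathcal A}^{-1}\hat J,\ \hat{\mathcal A}^{-\dagger}\hat J].\end{gathered}\tag{5}$$

The tall matrices $P$ and $Q$ are never formed. For each window we save $Q^\dagger\mathcal S(C,C)Q$, $Q^\dagger\mathcal K(C,C)Q$ and $Q^\dagger J_C$. The saved matrices of the children determine (5), because the columns of $J_C$ are among those of $J$.

We compress with a matrix $R$ that has orthonormal columns and satisfies

$$\operatorname{cols}(R)\le\operatorname{rk}(\hat F,W,2\tau_C),\qquad\|(I-RR^\dagger)\hat F\|_W\le3\sqrt n\,\tau_C.\tag{6}$$

To find $R$, observe that $X^{-1}\hat J\hat J^\dagger X^{-\dagger}$ is the upper right block of the inverse of

$$\begin{pmatrix}X&-\hat J\hat J^\dagger\\0&X^\dagger\end{pmatrix}.$$

For $X=\hat{\mathcal A}$ or $\hat{\mathcal A}^\dagger$, this is a linear pencil in the real variable $E$. Lemma 1 therefore gives a factorization $U\Lambda U^\dagger$ within $\tau_C^2$ of the Gramian of $\hat F$. Keep the columns of $U$ with $\Lambda_{jj}>6\tau_C^2$. Weyl's inequality gives the first condition in (6). The discarded part of the Gramian has trace at most $7n\tau_C^2$, which gives the second.

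```
Procedure reduceClusters(C)            upward pass, called with the root
  if C is a leaf
      save X = integral of G_C over [0,1] and the projected matrices; return
  reduceClusters(C1); reduceClusters(C2)
  queue = coarsest common refinement of the windows of C1 and C2
  while the queue is not empty
      remove an interval W; form (5); compute R satisfying (6)
      if R has more than r columns
          put both halves of W in the queue
      else
          accept W as a window of C
          save R, the projected matrices, and X from (7)

Procedure distributeDensity(C)         downward pass, called with the root
  compute Y for each window of C by (9); at the root, Y = X
  output the entries that belong to C
  call distributeDensity for each child of C
```

For a non-leaf cluster the saved integral is

$$X_{C,W}=\int_W\big(\hat{\mathcal A}^{-1}-\hat D^{-1}\big)\,dE.\tag{7}$$

With every term extended by zeros, our approximation is

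$$\int_0^1\mathcal A^{-1}dE\ \approx\ \sum_C\sum_{W\in\mathcal W_C}P_{C,W}X_{C,W}P_{C,W}^\dagger.\tag{8}$$

The downward pass evaluates selected entries of (8). For a child $C_i$ of $C$ and a window $W\in\mathcal W_{C_i}$, it computes

$$Y_{C_i,W}=X_{C_i,W}+R_{C_i,W}\Big(\sum_{W'\in\mathcal W_C,\ W'\subseteq W}[Y_{C,W'}]_{ii}\Big)R_{C_i,W}^\dagger,\tag{9}$$

where $[\cdot]_{ii}$ is the diagonal block belonging to $C_i$. All the windows $W'$ in this sum use the same basis $Q_{C_i,W}$ on $C_i$. By induction, $\sum_WP_{C,W}Y_{C,W}P_{C,W}^\dagger$ is therefore the $(C,C)$ block of the terms of (8) that come from $C$ and its ancestors.

If two nodes lie in one leaf, their entry is read from the matrix $Y$ of that leaf. For any other mesh edge, let $C$ be the smallest cluster containing both ends. Both ends lie in $B_{C_1}\cup B_{C_2}$, and only $C$ and its ancestors contribute. The entry is read from $\sum_W(P^\dagger J)^\dagger Y_{C,W}(P^\dagger J)$.

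### 3.4 Accuracy and number of windows

Regard $P$, $Q$ and $R$ as piecewise constant functions of $E$. The function $P$ at $C$ is fixed before any bisection is made there. Put $e_C=\|(I-QQ^\dagger)F_C\|_{[0,1]}$, so that $e_C=0$ for a leaf.

**Lemma 4.** *For every non-leaf cluster $C$:*

*(i) both $F_C-P\hat F$ and $G_C-D^{-1}-P(\hat{\mathcal A}^{-1}-\hat D^{-1})P^\dagger$ have $\|\cdot\|_{[0,1]}$ at most $\tau_C$;*

*(ii) each computed $R$ has at most $\operatorname{rk}(F_C,W,\tau_C)$ columns, and at most $k_C/b$ bisections are made at $C$;*

*(iii) $e_C\le4n^2\tau_C$.*

*Proof.* We use induction from the leaves. It gives $e:=e_{C_1}+e_{C_2}\le8n^2\tau_C/\theta$.

(i) By definition, $\|(I-PP^\dagger)D^{-1}J\|_{[0,1]}\le e$. The identity

$$G_CJ=D^{-1}J\,(I-\Xi J^\dagger G_CJ)$$

then gives $\|(I-PP^\dagger)G_CJ\|_{[0,1]}\le3e/\delta$. The same bounds hold with $D^\dagger$ and $G_C^\dagger$. By Property 1, each of $D^{-1}J$, $D^{-\dagger}J$, $G_CJ$ and $G_C^\dagger J$ is within $9e/\delta^2$ of its projected version. The first difference in (i) is thus at most $18e/\delta^2$.

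For the second, compare

$$\begin{aligned}G_C-D^{-1}&=-(G_CJ)\,\Xi\,(D^{-\dagger}J)^\dagger,\\ P(\hat{\mathcal A}^{-1}-\hat D^{-1})P^\dagger&=-(P\hat{\mathcal A}^{-1}P^\dagger J)\,\Xi\,(P\hat D^{-\dagger}P^\dagger J)^\dagger.\end{aligned}$$

Each outer factor has spectral norm at most $1/\delta$. The difference is therefore at most $36e/\delta^3\le\tau_C$.

(ii) The bound on the columns follows from (6), (i) and (4). Every bisected interval therefore has rank greater than $r=26q^2b$. Let $\mathcal F\ne\emptyset$ be the family of bisected intervals of one length. Lemma 3 gives

$$26q^2b|\mathcal F|\le8qk_C+18qb|\mathcal F|,$$

so $|\mathcal F|\le k_C/(qb)$. By the last claim of Lemma 3, at most $q$ lengths occur.

(iii) Every interior endpoint of $\mathcal W_C$ comes from a bisection at $C$ or below. Property 2 gives $|\mathcal W_C|\le1+hk/b\le n^2$. By (i) and (6),

$$e_C\le\tau_C+3\sqrt n\,\tau_C\,|\mathcal W_C|^{1/2}\le4n^2\tau_C.\qquad∎$$

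The inverse $\mathcal A^{-1}$ is the telescoping sum of $G_C$ over the leaves and $G_C-D^{-1}$ over the other clusters. By (i) and the Cauchy–Schwarz inequality, the error in (8) has Frobenius norm at most $\sum_{C\text{ non-leaf}}\tau_C\le\varepsilon/2$.

### 3.5 Computation and storage cost

There are at most $hk/b$ bisections in the whole tree. The number of intervals examined at $C$ is at most one plus twice the number of bisections in its subtree.

Set aside one interval for each cluster. At most $2h^2k/b$ intervals remain. Each needs a bounded number of dense computations of order $O(r)$, so together they cost $\tilde O(kb^{\omega-1})$.

The interval set aside at $C$ involves matrices of order $O(b_C+d_1+d_2)$, where $d_i=\operatorname{cols}(Q_{C_i,W_i})$. For a leaf child, $d_i=b_{C_i}$. For any other child, Lemmas 3 and 4 give $d_i\le\min\{r,\ q(8k_{C_i}+18b_{C_i})\}$, and hence

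$$d_i^\omega=\tilde O\big(b_{C_i}^\omega+k_{C_i}b^{\omega-1}\big).$$

By Property 2, these intervals cost $\tilde O(\sum b_C^\omega+kb^{\omega-1})$ in total.

The downward pass makes a bounded number of products per window, so it obeys the same bound. The same count with exponent 2 bounds the storage by $\tilde O(\sum b_C^2+kb)$. Appendix A shows that polylogarithmic precision suffices. This proves Theorem 3. ∎

## 4. Computing the charge and current densities

We deduce Theorem 1 by turning (2) into a linear pencil. We need a standard pole expansion, which is proved in Appendix B.

**Lemma 5.** *Let $\psi$ be $f$ or $g_\alpha$, and let $0<u<1$. On $[-2\kappa,2\kappa]$, $\psi(x)$ is within $u$ of a sum $\sum_jc_j/(x-z_j)$ with $O(\log^2(\kappa/u))$ terms. The numbers $c_j,z_j$ have size $\kappa^{O(1)}$ and can be computed in polylogarithmic time. The poles are at distance at least $1/(4\kappa)$ from the interval.*

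A *realization* is an expression $D_0+U(EI-Z)^{-1}V$, and its order is the order of $Z$. We require that the coefficients, and $(EI-Z)^{-1}$ on $[E_0,E_1]$, have norms polynomial in $n\kappa/\varepsilon$.

Since $H_\alpha$ is Hermitian, Lemma 5 approximates $g_\alpha(E-H_\alpha)$ by a realization with $Z=\bigoplus_j(H_\alpha+z_jI)$. Adjoints on the real axis and sums of realizations are again realizations. So is the product of two, with constant term $D_1D_2$ and

$$Z=\begin{pmatrix}Z_1&V_1U_2\\0&Z_2\end{pmatrix},\qquad U=(U_1,\ D_1U_2),\qquad V=\begin{pmatrix}V_1D_2\\V_2\end{pmatrix}.$$

*Proof of Theorem 1.* Multiply $\Sigma$ by $w/\kappa$. This rescales $\rho$ and ensures $\|\Sigma_0\|\le w$. Define

$$\mathcal M=\begin{pmatrix}A&-\Sigma\\0&A^\dagger\end{pmatrix},\qquad\mathcal M_0=\begin{pmatrix}E+i\eta-H&-\Sigma_0\\0&E-i\eta-H\end{pmatrix}.$$

The upper right block of $\mathcal M^{-1}$ is $G^<$. Since $(A-A^\dagger)/2i\succeq\eta I$, we have $\|\mathcal M^{-1}\|\le\kappa^{O(1)}$.

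The difference $\mathcal M_0-\mathcal M$ has one term for each lead and one for each probe. Approximate them to error $\varepsilon(n\kappa)^{-c}$, with $c$ a large constant, by realizations of order $\tilde O(N_x)$ and $\tilde O(1)$ respectively. Write their sum as $D_0+U(EI-Z)^{-1}V$, with $Z$ block diagonal, and put

$$M(E)=\begin{pmatrix}\mathcal M_0(E)-D_0&-U\\-V&EI-Z\end{pmatrix}.$$

This is a pencil with $S=I$. Its Schur complement on the first block approximates $\mathcal M$. Hence the first block of $M^{-1}$ approximates $\mathcal M^{-1}$ to the required accuracy. The block inversion formula shows that $\|M^{-1}\|$ is polynomial in $n\kappa/\varepsilon$.

Next we count small singular values at the midpoint. Since $\|\Sigma_0\|\le w$, the number of singular values of $\mathcal M_0$ below $w$ is at most twice the number of eigenvalues of $H$ within $2w$ of the midpoint. With $n_p$ probes, $M$ differs from $\mathcal M_0\oplus wI$ by a matrix of rank $\tilde O(N_x+n_p)$. So $M$ has $\tilde O(k+N_x)$ singular values below $w$.

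Finally we choose the tree. Make each contact layer a leaf, split off at the top of the tree. Keep the two copies of each node together, and join all copies of equal or neighboring nodes in the mesh. Place the auxiliary nodes of each lead or probe in the leaf on which it acts. Then $b=\tilde O(N_x)$ in both cases below.

In case (a), dissect the remaining mesh as in Section 2.1. Theorem 3 and (3) give the bound, since $N_x\le N_y$. In case (b), bisect the sequence of layers. This gives $\sum b_C^\omega=\tilde O(N_x^\omega N_y)$, and we use $k\le2N_xN_y$. ∎

## 5. A lower bound from clique counting

We prove Theorem 2 for large $N$, which suffices. Let $\mathsf A$ be the adjacency matrix of the graph, and let $\mathsf A_v$ be its restriction to the neighbors of $v$. If the graph has $K_4$ cliques of size four, then

$$\sum_v\operatorname{tr}\mathsf A_v^3=24K_4.$$

We build a device in which the energy selects the vertex $v$.

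### 5.1 A system of resonators

Put $\xi=N^{-5}$ and $\lambda=N^{48}$. For each choice of sign, let

$$a=\begin{pmatrix}\pm I&\mathsf A\\\mathsf A&\mathsf A\end{pmatrix}.$$

An index $x\in\{1,\dots,2N\}$ stands for the vertex $x$ or $x-N$. Whenever $x$ stands for a neighbor of $v$, create an input resonator $(x,v)$ and an output resonator $(x,v)'$.

Let $\mathcal J$ be the symmetric matrix with entry $a_{yx}$ between $(x,v)$ and $(y,v')'$, for all labels $v,v'$, and zero elsewhere. Then $\|\mathcal J\|\le2N^2$. Define $H^\pm=\operatorname{diag}(\lambda v)+\xi\mathcal J$.

Let $\mathsf X$ be the set of inputs with $x\le N$, and $\mathsf Y$ the set of outputs with $y\le N$. We will evaluate

$$\Phi^\pm=\int_{\lambda/2}^{\lambda(N+1/2)}\big\|(E+i-H^\pm)^{-1}(\mathsf Y,\mathsf X)\big\|_{\rm F}^2\,dE .$$

Write $E=\lambda v+t$ with $|t|\le\lambda/2$, and put $z=t+i$. Partition the resonators into those with label $v$ and the rest. The second diagonal block of $E+i-H^\pm$ has an inverse of norm $O(1/\lambda)$. The off-diagonal blocks, the inverse of the first diagonal block, and the full inverse all have norm at most 1. Block elimination gives

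$$(E+i-H^\pm)^{-1}=(z-\xi\mathcal J_v)^{-1}\oplus0+O(1/\lambda),$$

where $\mathcal J_v$ is the restriction of $\mathcal J$ to label $v$.

On this interval $W$, the main term has $\|\cdot\|_W=O(\sqrt N)$ and the error has $\|\cdot\|_W=O(N/\sqrt\lambda)$. Dropping the error and extending the integral to all real $t$ therefore changes it by $O(N^2/\sqrt\lambda)$.

The matrix $\mathcal J_v$ is bipartite and has norm at most $2N$. Only its odd powers connect $\mathsf X$ to $\mathsf Y$, so

$$(z-\xi\mathcal J_v)^{-1}(\mathsf Y,\mathsf X)=\pm\frac\xi{z^2}I+\frac{\xi^3}{z^4}\big(\pm I\pm2\mathsf A_v^2+\mathsf A_v^3\big)+O\Big(\frac{\xi^5N^5}{|z|^6}\Big).$$

The squared Frobenius norm for the sign $+$, minus that for the sign $-$, is

$$4\xi^4\,\frac{t^2-1}{(t^2+1)^4}\,\operatorname{tr}\mathsf A_v^3+O\Big(\frac{\xi^6N^7}{|z|^8}\Big).$$

The fraction in the first term integrates to $-\pi/4$. Summing over $v$ gives

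$$\Phi^--\Phi^+=24\pi N^{-20}K_4+O(N^{-21}).\tag{10}$$

### 5.2 Realization on a five-point mesh

The matrix $H^\pm$ is dense. Its couplings do not depend on the labels, however, so all labels can share one planar circuit for $a$.

**Lemma 6.** *For each sign, one can construct in $\tilde O(N^2)$ bit operations a real potential $V$ on an $O(N)\times O(N)$ mesh, a node for each resonator, and a number $c\in(0,1]$, with $\|V\|,1/c\le N^{O(1)}$. For $\operatorname{Im}z=1$ and $|z|\le N^{50}$, the resonator block of $c\,(cz+\Delta-V)^{-1}$ is within $N^{-80}$ of $(z-H^\pm)^{-1}$.*

Appendix C gives the construction. Take $H=-\Delta+V$ and $\eta=c$. Let $\Sigma_0$ be the indicator of $\mathsf X$, and integrate over $[c\lambda/2,\ c\lambda(N+\frac12)]$. A change of variable gives

$$2\pi c\sum_{y\in\mathsf Y}\rho_{yy}=\Phi^\pm+O(N^{49}\cdot N^2\cdot N^{-80}).$$

With $\varepsilon=N^{-30}$, Eq. (10) determines $K_4$ to within $O(1/N)$, and rounding recovers it. This proves Theorem 2. ∎

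## 6. Conclusion and discussion

For the five-point model (2), the energy integral costs, up to logarithms, one FIND sweep plus $N_x^{\omega-1}$ operations for each nearby level or probe. The reduction from 4-cliques is evidence that the second term cannot be dropped in general, although it is absent at equilibrium.

The upper bound is asymptotic. Its logarithmic factors are large, and we have not implemented the algorithm. Other leads are covered by the same proof if their self-energies have realizations of order $\tilde O(N_x)$. Inelastic scattering, which couples different energies, is not covered, and we do not bound the number of Schrödinger–Poisson iterations.

The lower bound is conditional and uses polynomially large potentials. With fast matrix multiplication, a gap may remain between $N^{\omega+1}$ and the cost of the rectangular product used for 4-cliques in [23].

## Appendix A. Dense computations and rounding errors

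*Proof of Lemma 1.* The output of [18] can be checked by an inversion and a few products, so we repeat that algorithm until it succeeds. For bounded $m$, a small perturbation followed by polynomial root finding serves the same purpose.

(a) Let $M(E)=ES-K$, let $a$ be the left end of $W$, and put $Z=M(a)^{-1}S$. Then

$$M(E)^{-1}=\big(I+(E-a)Z\big)^{-1}M(a)^{-1},$$

and the first factor has norm at most $2\kappa^2$ on $W$. Replace $Z$ by a matrix $V\Lambda V^{-1}$ at distance $u'\le1/(4\kappa^2)$. The factor keeps norm at most $4\kappa^2$ and changes by at most $8\kappa^4u'$. In particular, $|1+(E-a)\Lambda_{jj}|\ge1/(4\kappa^2)$ on $W$.

The perturbed integral is

$$V\operatorname{diag}\Big(\frac{\log(1+|W|\Lambda_{jj})}{\Lambda_{jj}}\Big)V^{-1}M(a)^{-1}.$$

Here the logarithm is the principal one, and the quotient is evaluated by its power series near $\Lambda_{jj}=0$. Take $u'=u/(16\kappa^5)$. The condition number of $V$ is polynomial in $m\kappa/u$, so polylogarithmic precision suffices.

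(b) Compute $V\Lambda V^{-1}$ within $u'$ of $Z$, and a QR factorization $V=UT$. The Hermitian matrix $U^\dagger ZU$ is within $u'$ of the triangular matrix $T\Lambda T^{-1}$. Its off-diagonal entries are therefore at most $u'$, and it is within $mu'$ of its own real diagonal. Take $u'=u/(2m)$. ∎

*Rounding errors in Section 3.* Run every dense computation with absolute error $u$. Each computed $R$ is then within $u$ of a matrix with exactly orthonormal columns. Take these exact matrices as the $R_{C,W}$ of the analysis, and define all other objects from them exactly.

The saved projected matrices arise from those of the children by a bounded number of sums and products of matrices of norm $O(1)$. They are therefore within $2^{O(h)}u$ of their exact values. By Property 1, the computed Gramians and integrals (7) have error $2^{O(h)}\delta^{-O(1)}u$.

Once this error is below $\tau_*^2/2$, condition (6) holds for the exact objects. The analysis requires nothing else of $R$. The downward pass consists of sums and products, and it enlarges errors by at most $(n/\delta)^{O(1)}$ per level. Hence $\log(1/u)=O(\ell^2)$ keeps the total rounding error below $\varepsilon/2$.

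## Appendix B. Pole expansions

*Proof of Lemma 5.* Let $\mathcal P=\{0\}$ for $f$, and $\mathcal P=\{\pm2t_\alpha\}$ for $g_\alpha$. Put $d(x)=1/(2\kappa)+\operatorname{dist}(x,\mathcal P)$ and

$$\Omega=\{z:\ |\operatorname{Re}z|\le8\kappa,\ |\operatorname{Im}z|\le d(\operatorname{Re}z)\}.$$

Both functions are holomorphic on $\Omega$ and bounded there by $\kappa^{O(1)}$:

- For $f$, if $|\operatorname{Re}\beta z|\le1$, then $|\operatorname{Im}\beta z|\le3/2<\pi/2$, so $|1+e^{\beta z}|\ge1$. Otherwise $|1+e^{\beta z}|\ge1-1/e$.
- For $g_\alpha$, the quadratic formula continues the function to the plane minus two rays going straight down from $\pm2t_\alpha-i\eta$. These rays miss $\Omega$.

Apply Cauchy's formula on the boundary of $\{|\operatorname{Re}z|\le4\kappa,\ |\operatorname{Im}z|\le d(\operatorname{Re}z)/2\}$. The distance from a point $z$ of this polygon to $[-2\kappa,2\kappa]$, and to the complement of $\Omega$, is at least a constant multiple of $d(\operatorname{Re}z)$. The polygon therefore splits into $O(\log\kappa)$ segments, each shorter than both distances.

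On each segment, Gauss–Legendre quadrature converges geometrically, uniformly in $x$. Taking $O(\log(\kappa/u))$ nodes per segment gives the expansion. ∎

## Appendix C. Embedding in a five-point mesh

We combine a planar crossover in the style of [25] with the mediator technique used for lattice Hamiltonians in [26].

**Property 3 (mediators).** *Let $D$ and $H_0$ be real symmetric, with $H_0$ invertible, and let $T$ be real. For $c>0$ put*

$$H'=\begin{pmatrix}cD&T\\T^T&H_0/c\end{pmatrix},\qquad H_{\rm eff}=D-TH_0^{-1}T^T.$$

*If $\operatorname{Im}z>0$ and $c^2|z|\,\|H_0^{-1}\|\le1/2$, then the first diagonal block of $c(cz-H')^{-1}$ differs from $(z-H_{\rm eff})^{-1}$ by at most*

$$2c^2|z|\,\|T\|^2\|H_0^{-1}\|^2/(\operatorname{Im}z)^2.$$

*Proof.* That block equals $\big(z-D-T(c^2z-H_0)^{-1}T^T\big)^{-1}$. Both matrices being compared have norm at most $1/\operatorname{Im}z$. Also $\|(c^2z-H_0)^{-1}+H_0^{-1}\|\le2c^2|z|\,\|H_0^{-1}\|^2$. The resolvent identity gives the claim. ∎

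*Proof of Lemma 6.* Each small parameter below is a fixed negative power of $N$. It is chosen after the earlier ones, so that its step contributes an error of at most $N^{-81}$.

*Step 1: a planar circuit.* We use nodes $(i,j)$, where $i$ increases to the south and $j$ to the east. All arcs point south or east. For $x,y\in\{1,\dots,2N\}$, place a tile with center $\mathrm O=(3x,3y)$, and name the nodes around the center by compass directions. The tile has these arcs:

- W→O, N→O, O→E, O→S, N→NE and W→SW, of weight 1;
- NE→E, of weight $-1$;
- SW→S, of weight $a_{yx}-1$.

The sums of path weights are 1 from W to E, 1 from N to S, 0 from N to E, and $a_{yx}$ from W to S. Join consecutive tiles by arcs E→W and S→N of weight 1.

Extend row $3x$ to the west by a path of $N$ nodes with unit weights, called input ports. Extend column $3y$ to the south by such a path of $N$ output ports. The path sum from any input port of row $3x$ to any output port of column $3y$ is $a_{yx}$.

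Let $\mathcal L$ be the identity minus the weight matrix, with rows indexed by the heads of arcs. The entries of $\mathcal L^{-1}$ are the path sums. They are all $O(1)$, because a unit source sends a bounded signal along one row of tiles and feeds each column at most once. Thus $\|\mathcal L^{-1}\|=O(N^2)$.

*Step 2: a symmetric five-point matrix.* Give each circuit node a row copy and a column copy, and put

$$H_0=-\frac1\xi\begin{pmatrix}0&\mathcal L\\\mathcal L^T&0\end{pmatrix}.$$

Let $T$ join each input resonator $(x,v)$, with weight 1, to the row copy of the $v$th port of row $3x$. Let it join each output resonator $(y,v)'$ to the column copy of the $v$th port of column $3y$. With $D=\operatorname{diag}(\lambda v)$ we get $H_{\rm eff}=H^\pm$. Property 3, with a small scale $c_1$, gives a matrix $H'$.

Place the row copy of $(i,j)$ at $(2i+j,\ j)$ and its column copy at $(2i+j+1,\ j)$. Every nonzero entry of $H_0$ then joins grid neighbors.

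Place the resonator of an input port $(i,j)$ at $(2i+j-1,\ j)$, and that of an output port at $(2i+j+1,\ j+1)$. These sites are adjacent to the required copies. They are free, because $(i-1,j)$ and $(i,j+1)$, respectively, are not circuit nodes. Fill a surrounding $O(N)\times O(N)$ square with zero rows. Now $H'$ is a real symmetric five-point matrix.

*Step 3: uniform hopping.* Replace each zero coupling between grid neighbors in $H'$ by a small nonzero number $\zeta$. At energy $c_1z$, this changes the resolvent by at most $4\zeta/c_1^2$.

Insert a new site in the middle of each grid edge $pp'$, joined to both ends with weight $-1$. Apply Property 3 with a small scale $c_2$, with this coupling as $T$, and with the diagonal matrices

$$H_0(pp')=-\frac1{H'_{pp'}},\qquad D(p)=H'_{pp}-\sum_{p'\sim p}H'_{pp'}.$$

Then $H_{\rm eff}=H'$, and all couplings of the new matrix equal $-1$.

Finally insert a site in each face, joined to its four edge sites with weight $-1$ and given a large potential $V_\infty$. Put $c=c_1c_2$. At energy $cz$, eliminating the face sites changes the matrix by $O(1/V_\infty)$, and hence the resolvent by $O(1/(c^2V_\infty))$.

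The result is a full square grid with hopping $-1$, so it has the form $-\Delta+V$. It has $O(N^2)$ sites, and each entry of $V$ is a rational number with $O(\log N)$ bits. ∎
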